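# Strength in Numbers? How Many Responses per Prompt a Blackwell Winner Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Entropy Blackwell Winner (MaxEntBW) of Zhang et al. (2026) scores a policy, prompt by prompt, on the rubric criterion where it is weakest. Their algorithm, `PROSPER`, is analyzed with that criterion known exactly, but run with it guessed from a handful of responses. We ask whether many prompts can compensate for few responses per prompt. With $n$ prompts, $M$ responses each, $m$ criteria and regularization $\beta$, we show that the minimax regret over policy classes of bounded dimension and coverage is

$$\min\Big\{1,\ \frac1{\sqrt n}+\sqrt{\frac{e^{1/(2\beta)}}{M_{\rm eff}}}\Big\},\qquad M_{\rm eff}=M\max\Big\{1,\frac{\min\{M,\log n\}}{\sqrt m}\Big\},$$

up to factors polynomial in $\log(mM)$ and $1+1/\beta$. Prompts therefore begin to substitute for responses only when $\log n$ reaches about $\sqrt m$. If $m\ge M^2$, they never do, and the $M^{-1/2}$ error of `PROSPER`'s gradient is optimal. We also determine the least worst-case bias for estimating the largest mean of $m$ arbitrarily dependent bits from $M$ samples: it is $\min\{M^{-1/2},m^{1/4}/M\}$ up to logarithms.

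## 1 Introduction

Tolstoy observed that every unhappy family is unhappy in its own way. Rubric-based fine-tuning takes a similar view of prompts: each has its own checklist, and a language model may fall short on a different item of each.

Zhang et al. (2026) turn this view into a solution concept. Their MaxEntBW maximizes a win rate against an adversary who chooses, separately at every prompt, a criterion and a KL-regularized comparator. Their algorithm `PROSPER` provably approximates a MaxEntBW, given accurate regression onto the exact gradient.

That gradient depends on the weakest criterion, which must be inferred from the responses judged at that prompt. Judging is the most expensive stage of their pipeline, and their experiments estimate the gradient from two policy samples and two reference samples. The resulting error is a bias, so averaging over prompts does not remove it. A different learner might still pool prompts more cleverly. We therefore ask: *how far can more prompts make up for fewer responses per prompt?*

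The answer is ***an effective group size governed by the square root of the rubric length***. The square root enters because a worst case over $m$ criteria behaves like an OR of $m$ bits, whose approximate degree is $\Theta(\sqrt m)$. We make three contributions.

**1. We construct `SPARE`, a learner that trades prompts for responses.** It imitates a plug-in estimate computed from a larger group than it sees. It handles arbitrary intransitive judges.

**2. We prove a matching lower bound for all $n$, $M$, $m$ and $\beta$.** The bound holds for adaptive learners with exact judge values, a one-dimensional convex policy class and transitive criteria. For fixed $\beta$ and unlimited prompts, the regret is $\min\{M^{-1/2},m^{1/4}/M\}$ up to logarithms.

**3. We determine when `PROSPER`'s gradient has the optimal dependence on $M$.** Its error is of order $M^{-1/2}$. This is optimal for long rubrics, and quadratically worse than optimal for short rubrics with enough prompts.

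## 2 Related Work

**Blackwell Winners.** Bhatia et al. (2020) introduced the Blackwell winner and analyzed a plug-in estimator for a single preference tensor, all of whose entries can be sampled repeatedly. Zhang et al. (2026) added prompts and comparator regularization. Neither analyzes a cap on the responses per prompt.

**Many Small Samples.** The MaxEntBW objective is a conditional stochastic optimization problem, for which plug-in methods have bias $O(M^{-1/2})$ (Hu et al., 2020). Given $n$ coins flipped $M$ times each, the distribution of their biases can be learned at rate $1/M$ when $M\lesssim\log n$ (Tian et al., 2017), and at rate $1/\sqrt{M\log n}$ over a range of larger $M$ (Vinayak et al., 2019). For fixed $m$ and $\beta$, our rate has this known shape. What is new, to our knowledge, is the dependence on $m$ and $\beta$, including the regime where pooling gains nothing. Bias in estimating a largest mean is an old topic (Blumenthal and Cohen, 1968; van Hasselt, 2013). Here the coordinates are dependent, because every criterion judges the same responses.

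**Polynomial Methods.** The approximate degree of OR is due to Nisan and Szegedy (1994). Our upper bound borrows a strategy from Sherstov (2018) and Bun et al. (2019): expand an outer approximant as a low-weight sum of simple terms, then approximate each term to exponential accuracy. Their terms are conjunctions. Ours are complex characters of a Poisson sum, which need a different argument.

Our lower bound combines three existing ideas:

- moment-matched priors (Cai and Low, 2011);
- composition of dual witnesses with one-sided error (Bun and Thaler, 2013; Sherstov, 2013);
- signed de Finetti representations (Kerns and Székely, 2006).

## 3 Counting Responses: A Sampling Model for MaxEntBWs

### 3.1 Preliminaries

**Notation.** The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite but arbitrarily large. A judge assigns $\mathcal P^k(y\succ y'\mid x)\in[0,1]$ for each criterion $k\in[m]$, with

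$$\mathcal P^k(y\succ y'\mid x)+\mathcal P^k(y'\succ y\mid x)=1.$$

Averaging over both presentation orders enforces this identity. Shorter rubrics can be padded by repeating an item. We assume $m,M\ge2$, and logarithms are natural.

For a distribution $D$ on bit vectors, $p^\star(D)$ is its largest coordinate mean. The norm $\|\cdot\|$ of a finitely supported signed measure is the sum of its absolute masses.

**The MaxEntBW Objective.** Let $\mathcal P^k_\pi(y'\mid x)=\mathbb E_{y\sim\pi(x)}\mathcal P^k(y\succ y'\mid x)$. We use the closed form of Zhang et al. (2026), in which the comparator has been optimized over all policies:

$$Z^k(\pi\mid x)=\mathbb E_{y'\sim\pi_{\sf ref}(x)}\,e^{-\mathcal P^k_\pi(y'\mid x)/\beta},\qquad V_x(\pi)=\min_k\,-\beta\log Z^k(\pi\mid x).$$

Note that $V_x(\pi)\in[0,1]$. A MaxEntBW maximizes $V=\mathbb E_xV_x$ over a compact class $\Pi$. The *regret* of $\hat\pi\in\Pi$ is $\max_{\pi\in\Pi}V(\pi)-V(\hat\pi)$.

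**Coverage.** A policy has coverage $C$ if $\pi(y\mid x)\le C\pi_{\sf ref}(y\mid x)$ everywhere. Put $\Gamma=e^{1/(2\beta)}$. A policy ties with itself, so Jensen's inequality gives

$$Z^k(\pi\mid x)\ \ge\ \frac1C\,\mathbb E_{y'\sim\pi(x)}e^{-\mathcal P^k_\pi(y'\mid x)/\beta}\ \ge\ \frac1{C\Gamma}.\tag{1}$$

This is why $\Gamma$, rather than $e^{1/\beta}$, appears below. The notation $\tilde O$ and $\tilde\Theta$ hides factors polynomial in $C$, $\log(mM)$ and $1+1/\beta$. It hides no dependence on $n$.

### 3.2 The Effective Group Size

**Definition 3.1.** An *$(n,M)$-learner* knows everything except the judge. It receives $n$ independent draws of a prompt. For each draw it selects at most $M$ responses and sees the exact judge values between them on all criteria. Selections may be adaptive, within and across draws. It outputs a policy in $\Pi$.

**Definition 3.2.** The *effective group size* is $M\Lambda(n)$, and the associated rate is $\varepsilon(n)$, where

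$$\Lambda(n)=\max\Big\{1,\frac{\min\{M,\log n\}}{\sqrt m}\Big\},\qquad \varepsilon(n)=\min\Big\{1,\ \frac1{\sqrt n}+\sqrt{\frac{\Gamma}{M\Lambda(n)}}\Big\}.$$

The group-size term has three regimes.

| Regime | Error due to group size | Effect of more prompts |
|---|---|---|
| $\min\{M,\log n\}\le\sqrt m$ | $\sqrt{\Gamma/M}$ | none |
| $\sqrt m\le\log n\le M$ | $m^{1/4}\sqrt{\Gamma/(M\log n)}$ | logarithmic gain |
| $\sqrt m\le M\le\log n$ | $m^{1/4}\sqrt\Gamma/M$ | no further gain |

## 4 `SPARE`: Small-Group Polynomial Aggregation of Rubric Evaluations

We build an estimate of $V_x(\pi)$ with small bias and a large but controlled range. Averaging over prompts then removes its variance.

**Key Step #1: Reducing the Game to a Largest Mean.** Fix a prompt, omitted from the notation, and a policy $\pi$ with coverage $C$. Let $\lambda=C/\beta$. Draw $I\sim\mathrm{Poisson}(\lambda)$ conditioned on $I\ge1$, and draw $y',y_1,\dots,y_I$ from $\pi_{\sf ref}$. For each $k$, flip a coin $X_k$ with success probability

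$$\prod_{i=1}^I\Big(1-\frac{\pi(y_i)}{C\pi_{\sf ref}(y_i)}\,\mathcal P^k(y_i\succ y')\Big).\tag{2}$$

This is the standard Poisson device for estimating an exponential. The Poisson generating function gives $Z^k=e^{-\lambda}+(1-e^{-\lambda})\mathbb EX_k$. If $D$ is the law of $X\in\{0,1\}^m$, then by (1),

$$V_x(\pi)=\phi\big(\sqrt{p^\star(D)}\big),\qquad \phi(t)=\min\Big\{1,\,-\beta\log\max\Big\{e^{-\lambda}+(1-e^{-\lambda})t^2,\ \frac1{4C\Gamma}\Big\}\Big\}.\tag{3}$$

Appendix A.3 shows that $\phi$ is $A$-Lipschitz with $A=11C^2\sqrt\Gamma$.

**Key Step #2: Expanding the Plug-In Estimate of a Larger Group.** Imagine that we had $\mathrm{Poisson}(N)$ copies of $X$, with sum $S$. The plug-in estimate of (3) would be a combination of ORs of thresholded counts. Approximating OR turns it into a Fourier sum $\sum_\chi a_\chi\chi(S)$ of total weight $e^L$, where $L\approx\sqrt m$.

**Key Step #3: Estimating Each Term from Fewer Samples.** Each term has expectation $\mathbb E\chi(S)=\exp(-N\,\mathbb E[1-\chi(X)])$. We show that about $\sqrt{NL}$ samples suffice to estimate this with bias $e^{-2L}$. Thus $m^{1/4}\sqrt N$ real samples can imitate $N$ imagined ones.

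**Assembling the Learner.** Steps 2 and 3 give the following tradeoff.

**Proposition 4.1.** *Let $h:[0,1]\to[0,1]$ be 1-Lipschitz. Let $B\ge2$, $0\le b\le B$ and $\ell=\log(mB)$. There is a function $T$ of $B$ independent samples with $|T|\le e^b$ such that, for every distribution $D$ on $\{0,1\}^m$,*

$$\Big|\mathbb E_DT-h\big(\sqrt{p^\star(D)}\big)\Big|\le O\bigg(\frac{\ell^{5/2}}{\sqrt{B\max\{1,b/\sqrt m\}}}\bigg).$$

> **Algorithm 1: `SPARE`** (parameters are set in Appendix A.3)
>
> 1. At each prompt, draw $M$ responses from $\pi_{\sf ref}$, judge them, and split them into $B$ blocks.
> 2. For each policy in a finite net of $\Pi$, turn each block into a bit vector using (2).
> 3. Estimate $V_x(\pi)$ by $AT$, with $T$ from Proposition 4.1 for $h=\phi/A$. If prompts are few, use the plug-in estimate instead.
> 4. Return the policy in the net with the largest average estimate.

### 4.1 Regret Guarantee for `SPARE`

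**Assumption 4.2.** Every policy in $\Pi$ has coverage $C$. For some $H\ge1$, the class has a $1/M$-net of size at most $e^H$ in the distance $\max_x\mathrm{TV}(\pi(x),\pi'(x))$.

For the convex hull of $K$ policies, $H=O(K\log M)$.

**Theorem 4.3.** *Under Assumption 4.2, for every judge and every $n\ge H$, `SPARE` is an $(n,M)$-learner with expected regret $\tilde O(\varepsilon(n/H))$.*

The size of the class therefore only rescales the number of prompts. Appendix A contains the proofs.

## 5 No Learner Can Make Substantially Better Use of Its Responses

**Theorem 5.1.** *There is a universal $c>0$ with the following property. For all $n,M,m,\beta$, there are a prompt distribution, a reference policy and a line segment $\Pi$ of policies with coverage 3 such that every $(n,M)$-learner has expected regret at least*

$$c\,\frac{\min\{1,\beta\}}{\log^2m}\,\varepsilon(n)$$

*on some judge whose criteria are all transitive.*

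Together with Theorem 4.3, this identifies the minimax regret as $\tilde\Theta(\varepsilon(n))$ for convex hulls of any fixed number $K\ge2$ of policies with fixed coverage $C\ge3$. In particular, intransitivity does not change the rate.

The proof rests on two populations of prompts that differ in their weakest criterion but look alike through $M$ samples.

**Proposition 5.2.** *Let $0<a\le1/4$ and $\theta=\sin^2a$. There are $\theta'\le4a^2$ and finitely supported priors $\Sigma_0,\Sigma_1$ over distributions on $\{0,1\}^{m-1}$ such that:*

1. *$\theta'-\theta\ge c\,a\min\{a,(M\Lambda(n))^{-1/2}\}/\log^2m$ for a universal $c>0$;*
2. *$\Sigma_1(p^\star\ge\theta')-\Sigma_0(p^\star>\theta)\ge1/10$;*
3. *the two laws $\int D^{\otimes M}d\Sigma_i(D)$ are within total variation $1/(10n)$, and are equal if $\log n\ge M$.*

We first use independent criteria to bring the two laws within $e^{-\Omega(\Lambda\sqrt m)}$ of each other. Once the discrepancy is well below $(2e)^{-M}$, a small fraction of prompts with dependent criteria cancels it exactly. That cost does not grow with $m$, which is why long rubrics remain hard with unlimited prompts.

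**Corollary 5.3.** *Over all functions $T$ of $M$ independent samples from $D$,*

$$\inf_T\ \sup_{D\text{ on }\{0,1\}^m}\big|\mathbb E_DT-p^\star(D)\big|=\tilde\Theta\Big(\min\Big\{\frac1{\sqrt M},\frac{m^{1/4}}M\Big\}\Big).$$

The supremum includes distributions with dependent coordinates, and the lower bound uses them. Appendix B contains the proofs.

## 6 `PROSPER`'s Gradient Suits Long Rubrics but Can Be Beaten on Short Ones

At a policy $\pi$, `PROSPER` draws $y_{1:M}\sim\pi(x)$ and $y'_{1:M}\sim\pi_{\sf ref}(x)$, so it uses $O(M)$ responses. It forms $\hat P_{kj}=\frac1M\sum_i\mathcal P^k(y_i\succ y'_j\mid x)$ and picks $\hat k$ maximizing $\sum_je^{-\hat P_{kj}/\beta}$. Its gradient estimate is

$$\hat g(x,z)=\sum_j\hat q_j\,\mathcal P^{\hat k}(z\succ y'_j\mid x),\qquad \hat q_j\propto e^{-\hat P_{\hat kj}/\beta}.$$

Square-loss regression targets the mean $\bar g_\pi=\mathbb E\hat g$. Write $\langle g,\pi'\rangle=\mathbb E_{x,\,z\sim\pi'(x)}\,g(x,z)$.

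**Proposition 6.1.**

*(a) If $\pi$ and $\pi^\star$ have coverage $C$, then*

$$V(\pi^\star)-V(\pi)\le\langle\bar g_\pi,\pi^\star-\pi\rangle+\tilde O\big(\sqrt{\Gamma/M}\big).$$

*(b) Fix $\beta$ and let $m=2$. For all large $M$, there are a judge and a segment $[\pi_0,\pi_1]$ with coverage 3 such that $V(\pi_0)-V(\pi_1)=\Omega_\beta(M^{-1/2})$, yet $\langle\bar g_\pi,\pi_1-\pi_0\rangle>0$ at every $\pi$ on the segment.*

Part (a) is the finite-sample version of the concavity inequality on which the convergence proof of Zhang et al. (2026) rests. Its error matches Theorem 5.1 whenever $m\ge\min\{M,\log n\}^2$. In part (b), the expected gradient always points toward the worst policy, whereas `SPARE` reaches regret $\tilde O(1/M)$ with enough prompts. Appendix C contains the proof.

## 7 Conclusion

We determined how prompts, responses, rubric length and regularization trade off in learning a MaxEntBW. The results are information-theoretic. `SPARE` is not computationally efficient, and the hidden logarithms outweigh $m^{1/4}$ for checklists of a few items. The lower bound concerns a cap on every group, so it does not cover schemes that occasionally judge a much larger one. Under such a cap, improving substantially on the plug-in rate requires both $M$ and $\log n$ to exceed $\sqrt m$.

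## A Detailed Proofs for Section 4

The argument has three parts:

1. Estimating one exponential.
2. Estimating a function of the largest mean.
3. Bounding the regret.

Write $\mathrm{Ch}_j$ for the Chebyshev polynomial of degree $j$.

### A.1 Estimating One Exponential

We use Lemma 4.4 of Vinayak et al. (2019). It states that for $j<t$,

$$\mathrm{Ch}_j(2u-1)=\sum_{i=0}^tb_i\binom tiu^i(1-u)^{t-i}\quad\text{with}\quad|b_i|\le(t+1)e^{j^2/t}.\tag{4}$$

**Lemma A.1.** *Let $N\ge2$ be a power of two and $J=2\log_2N+3$. Suppose $\log(2N)\le L\le N$ and $B\ge20J\sqrt{NL}$. For every complex function $w$ on $\{0,1\}^m$ with $|w|\le1$, there is a function $T_w$ of $B$ samples such that, for every $D$,*

$$\big|\mathbb E_DT_w-e^{-N\mathbb E_D[1-w(X)]}\big|\le e^{-2L},\qquad |T_w|\le\exp\big(O(J\log B+J^2NL/B)\big).$$

*Proof.* **Factorization.** Consider the $J$ complex numbers

$$G=\{2N,\ \mathrm i,\ -\mathrm i\}\cup\{4^j/(4N)\pm2^j\mathrm i:\ 1\le j\le\log_2N\}.$$

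Let $\zeta=N(1-w(X))$ and $v=|\mathrm{Im}\,\zeta|$. Since $|\zeta-N|\le N$, we have $v\le N$ and $v^2/(2N)\le\mathrm{Re}\,\zeta\le2N$. We cancel the imaginary part of $\zeta$ using one element of $G$.

- If $v\le1$, subtract $v\cdot(\pm\mathrm i)$.
- If $2^{j-1}<v\le2^j$, subtract $v2^{-j}\big(4^j/(4N)\pm2^j\mathrm i\big)$, whose real part is $v2^j/(4N)\le v^2/(2N)$.

In both cases the remainder lies in $[0,2N]$. Hence $\zeta=\sum_{\gamma\in G}\gamma U_\gamma(X)$ for functions $U_\gamma$ with values in $[0,1]$. The target equals $\prod_\gamma e^{-\gamma u_\gamma}$, where $u_\gamma=\mathbb E_DU_\gamma$. Each factor has modulus at most 1.

**Approximation.** Put $\tau=\sqrt{L/N}\le1$. For $|\mathrm{Im}\,\vartheta|\le\tau$, write $\sin(\vartheta/2)=\xi+\mathrm i\eta$. Then $\eta^2\le\sinh^2(\tau/2)\le0.28\tau^2$ and $2|\xi\eta|\le\frac12\sinh\tau\le1$.

If $\mathrm{Re}\,\gamma>0$, maximizing a quadratic in $\xi$ gives

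$$-\mathrm{Re}\big(\gamma(\xi+\mathrm i\eta)^2\big)\le\frac{|\gamma|^2}{\mathrm{Re}\,\gamma}\,\eta^2\le5N\eta^2\le2L.$$

If $\gamma=\pm\mathrm i$, the left side is at most $2|\xi\eta|\le2L$.

The even, $2\pi$-periodic, entire function $\exp(-\gamma\sin^2(\vartheta/2))$ is thus bounded by $e^{2L}$ on the strip. Its $j$th Fourier coefficient has modulus at most $e^{2L-|j|\tau}$. Truncate at $d=\lceil8\sqrt{NL}\rceil$ and substitute $u=\sin^2(\vartheta/2)$, so that $\cos j\vartheta=\mathrm{Ch}_j(1-2u)$. This gives a polynomial $Q_\gamma$ of degree at most $d$ with

$$\max_{u\in[0,1]}|Q_\gamma(u)-e^{-\gamma u}|\le2e^{-6L}/\tau\le e^{-5L}.$$

Its Chebyshev coefficients have modulus at most 2, because $|e^{-\gamma u}|\le1$ on $[0,1]$.

**Estimation.** Give each $\gamma$ its own batch of $t=\lfloor B/J\rfloor>d$ samples. Randomly rounding the values $U_\gamma(X)$ to bits gives a $\mathrm{Binomial}(t,u_\gamma)$ count. By (4), some function of this count has mean $Q_\gamma(u_\gamma)$ and modulus at most $2(d+1)(t+1)e^{d^2/t}$.

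Let $T_w$ be the product of these $J$ independent estimates, averaged over the rounding. It obeys the stated bound on $|T_w|$. Its bias is at most $(1+e^{-5L})^J-1\le2Je^{-5L}\le e^{-2L}$. ∎

### A.2 Proof of Proposition 4.1

Let $S$ be Poisson, or a sum of independent $[0,1]$-valued variables, with mean $\mu$. Chernoff's bound and the inequality $s\log(s/\mu)-s+\mu\ge(\sqrt s-\sqrt\mu)^2$ give

$$\Pr(|\sqrt S-\sqrt\mu|\ge t)\le2e^{-t^2}.$$

For $m$ such variables, however dependent, a union bound and integration yield

$$\mathbb E\max_k\big|\sqrt{S_k}-\sqrt{\mu_k}\big|\le\sqrt{1+\log(2m)}.\tag{5}$$

The plug-in estimate therefore lies in $[0,1]$ and has bias $O(\sqrt{\ell/B})$. This proves the claim when $b\le c_1\sqrt m\,\ell^4$, where $c_1\ge1$ is a constant chosen below.

Otherwise, let $N$ be the least power of two that is at least $Bb/(c_1\sqrt m\,\ell^4)$. Then $B\le N\le2B^2$, so $\log N=O(\ell)$.

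**The imagined group.** Let $S$ be the sum of $\mathrm{Poisson}(N)$ samples from $D$. Put $W=4N$, identify $\mathbb Z_W$ with $\{0,\dots,W-1\}$, and define

$$f(s)=h\big(\min\{1,\max_k\sqrt{s_k/N}\}\big),\qquad s\in\mathbb Z_W^m.$$

The number of samples reaches $W$ with probability at most $2e^{-N}$. By (5), $\mathbb Ef(S\bmod W)$ is within $O(\sqrt{\ell/N})$ of $h(\sqrt{p^\star})$.

**Its Fourier expansion.** With $h_j=h(\sqrt{j/N})$,

$$f(s)=h_0+\sum_{j=1}^N(h_j-h_{j-1})\,\mathrm{OR}\big(\mathbf 1[s_1\ge j],\dots,\mathbf 1[s_m\ge j]\big),\qquad\sum_j|h_j-h_{j-1}|\le1.$$

For some $q=O(\sqrt m\log N)$, the polynomial

$$1-\mathrm{Ch}_q\Big(\frac{m-\sum_kz_k}{m-1}\Big)\Big/\mathrm{Ch}_q\Big(\frac m{m-1}\Big)$$

is within $1/N$ of OR on $\{0,1\}^m$. In the $\pm1$ basis it has at most $(m+1)^q$ nonzero coefficients, each of modulus at most 2.

A function $\mathbb Z_W\to\{\pm1\}$ has Fourier $\ell_1$ norm at most $W$, and this norm is submultiplicative. So $f$ is uniformly within $1/N$ of a sum $\sum_\chi a_\chi\chi$ over characters of $\mathbb Z_W^m$, with

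$$\sum_\chi|a_\chi|\le1+2\big((m+1)W\big)^q\le e^L,\qquad L=c_2\sqrt m\,\ell^2.$$

Here $c_2$ is independent of $c_1$, and is large enough that $L\ge\log(2N)$.

**The estimator.** We have $L=O(b/c_1)$ and $J^2NL=O(Bb/c_1)$. Since $b\le B\le N$, Lemma A.1 applies when $c_1$ is large. Set $T=\mathrm{Re}\sum_\chi a_\chi T_\chi$.

Because $\mathbb E\chi(S)=e^{-N\mathbb E[1-\chi(X)]}$, the bias of $T$ is at most

$$e^{-L}+\frac1N+O\big(\sqrt{\ell/N}\big)=O\Big(\frac{\ell^{5/2}m^{1/4}}{\sqrt{Bb}}\Big).$$

Finally, $\log|T|\le L+O(\ell^2)+O(b/c_1)\le b$ when $c_1$ is large. ∎

### A.3 Proof of Theorem 4.3

**Lipschitz constant.** Write $Z=e^{-\lambda}+(1-e^{-\lambda})t^2$. Wherever $\phi'$ exists and is nonzero, we have $Z\ge1/(4C\Gamma)$ and $|\phi'(t)|=2\beta(1-e^{-\lambda})t/Z$.

- If $\beta\le1$, this is at most $2/\sqrt Z\le4\sqrt{C\Gamma}\le A$.
- If $\beta\ge1$, it is at most $2\beta\lambda/Z\le8C^2\Gamma\le A$.

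**Blocks.** The variable $I$ is stochastically dominated by $1+\mathrm{Poisson}(\lambda)$. Choose an integer $I_0=O(\lambda+\log M)$ with $\Pr(I>I_0)\le M^{-2}$, and use $\min\{I,I_0\}$ in (2). This changes $\sqrt{p^\star}$ by at most $1/M$, and hence changes (3) by at most $A/M$.

The $M$ responses now supply $B=\lfloor M/(I_0+1)\rfloor$ independent bit vectors for each policy. Since $\Lambda\le M$, we have

$$\varepsilon\ge1/M\qquad\text{and}\qquad A/M=\tilde O\big(\sqrt{\Gamma/(M\Lambda)}\big).$$

If $B<2$, then $M=\tilde O(1)$ and the theorem follows because regret is at most 1. Assume $B\ge2$.

**Averaging.** Put $n'=n/H$. Suppose the per-prompt estimates are bounded by $F$. By Hoeffding's inequality and a union bound, the expected largest deviation of their averages from their means, over the net, is $O(F/\sqrt{n'})$. There are two cases.

- If $n'<M^4$, apply $\phi$ to the square root of the largest empirical mean. Then $F=1$, and (5) bounds the bias by $\tilde O(\sqrt{\Gamma/M})$. In this case $\Lambda(n')=O(\log M)$.
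- If $n'\ge M^4$, use $AT$ with $b=\min\{B,\frac14\log n'\}$. Then $F/\sqrt{n'}\le A(n')^{-1/4}\le A/M$. Proposition 4.1 bounds the bias by $\tilde O(\sqrt{\Gamma/(M\Lambda(n'))})$.

Each $V_x$ is 1-Lipschitz in total variation. The regret is therefore at most $1/M$ plus twice the largest estimation error on the net. It is also at most 1, which proves the theorem. ∎

## B Detailed Proofs for Section 5

We construct priors for one criterion, extend them to many criteria, and then realize them as judges.

We use two classical bounds. If a real polynomial $Q$ of degree at most $d$ satisfies $|Q|\le1$ on $[-1,1]$, then:

- $|Q(t)|\le\mathrm{Ch}_d(|t|)$ for real $|t|\ge1$ (Chebyshev);
- $|Q(z)|\le(|z|+\sqrt{1+|z|^2})^d\le e^{d|z|}$ for complex $z$ (Bernstein).

### B.1 One Criterion

**Lemma B.1.** *Let $0<a\le1/4$, let $d\ge s\ge1$ be integers, and put*

$$\delta=\frac1{4s^2}\min\Big\{a,\frac s{400\sqrt{dM}}\Big\}.$$

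*There are finitely supported priors $\mu_0,\mu_1$ on a coin bias $p$ such that*

$$\mu_0(p>\sin^2a)\le5e^{-s},\qquad\mu_1\big(p\ge\sin^2(a+\delta)\big)\ge1/5,$$

*and the induced laws $F_0,F_1$ of $M$ flips satisfy $\|F_1-F_0\|\le e^{-d}$.*

*Proof.* **An extrapolation bound.** Put $\rho=s/(20d)$ and $t_*=\rho/(4s^2)$. Suppose $Q$ has degree at most $d$, with $|Q|\le1$ on $[-\rho,0]$ and $|Q|\le e^s$ on $[-1,1]$.

Bernstein's bound gives $|Q|\le e^{2s}$ on the circle $|z|=s/d$. By Cauchy's estimates, the degree-$s$ Taylor polynomial of $Q$ is within $e^{2s}\sum_{j>s}20^{-j}\le1$ of $Q$ on $[-\rho,\rho]$. In particular, it is bounded by 2 on $[-\rho,0]$. Chebyshev's bound on that interval gives

$$|Q(t_*)|\le1+2\,\mathrm{Ch}_s\big(1+1/(2s^2)\big)\le1+2\cosh1<5.$$

**Matching moments.** Evaluation at $t_*$ thus has norm at most 5 with respect to

$$\max\Big\{\sup_{[-\rho,0]}|Q|,\ e^{-s}\sup_{[-1,1]}|Q|\Big\}.$$

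By finite-dimensional duality, there is a finitely supported signed measure $\nu$ on $[-1,1]$ with $\int Q\,d\nu=Q(t_*)$ for all $Q$ of degree at most $d$. It satisfies $\|\nu\|\le5$ and has absolute mass at most $5e^{-s}$ outside $[-\rho,0]$.

Take two positive measures: $\nu_+$, and $\nu_-$ plus a unit mass at $t_*$. They have the same moments up to degree $d$, and a common mass in $[1,5]$. Normalize them to $\nu_0$ and $\nu_1$.

Let $\mu_i$ be the image of $\nu_i$ under

$$t\mapsto\sin^2(a+rt),\qquad r=\min\{a/\rho,\ \sqrt{d/M}/20\}.$$

Since $r\rho\le a$ and $rt_*=\delta$, both probability bounds follow.

**Closeness.** Fix a test function $\{0,1\}^M\to[-1,1]$, and let $\Phi(t)$ be its mean under coins of bias $\sin^2(a+rt)$. The function $\Phi$ is entire. The identity $|\sin z|^2+|\cos z|^2=\cosh(2\,\mathrm{Im}\,z)$ gives

$$|\Phi(t)|\le e^{2Mr^2|t|^2}\le e^{d/2}\qquad\text{for }|t|=10.$$

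On $[-1,1]$, $\Phi$ is therefore within $e^{d/2}10^{-d}/9\le e^{-d}/2$ of its degree-$d$ Taylor polynomial. That polynomial has the same mean under $\nu_0$ and $\nu_1$. ∎

### B.2 Many Criteria

The next lemma is the signed de Finetti representation, with the norm bound given by polarization.

**Lemma B.2.** *Let $\Omega$ be finite. Every permutation-invariant signed measure $\xi$ on $\Omega^M$ equals $\int D^{\otimes M}d\sigma(D)$ for some finitely supported signed measure $\sigma$ with $\|\sigma\|\le(2e)^M\|\xi\|$.*

*Proof.* Fix $(\omega_1,\dots,\omega_M)$, and let $D_S$ be the empirical distribution of $(\omega_i)_{i\in S}$. By inclusion–exclusion, the symmetrized point mass at this tuple is

$$\frac1{M!}\sum_{\emptyset\ne S\subseteq[M]}(-1)^{M-|S|}\,|S|^M\,D_S^{\otimes M}.$$

The coefficients have absolute sum at most $2^MM^M/M!\le(2e)^M$. Integrate against $\xi$. ∎

*Proof of Proposition 5.2.* Write $\Lambda=\Lambda(n)$. Apply Lemma B.1 with

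$$s=\lceil\log(250m)\rceil,\qquad d=s+\lceil60\Lambda\rceil,$$

and set $\theta'=\sin^2(a+\delta)\le4a^2$. Then $\theta'-\theta=\sin(2a+\delta)\sin\delta\ge a\delta$. Since $d\le62s\Lambda$, item 1 follows.

**A curve of priors.** For $u\in[0,1]$, let $\Psi_u$ be the prior that draws $m-1$ biases independently from $(1-u)\mu_0+u\mu_1$ and returns the corresponding product distribution. Then

$$\Psi_0(p^\star>\theta)\le0.02,\qquad\Psi_u(p^\star\ge\theta')\ge1-(1-u/5)^{m-1}.\tag{6}$$

Grouped by coordinate, $M$ samples under $\Psi_u$ have law $(F_0+u(F_1-F_0))^{\otimes(m-1)}$. This is a polynomial in $u$. Its $j$th coefficient has norm at most $\eta^j$, where

$$\eta=me^{-d}\le e^{-60\Lambda}/250.$$

**Cancelling low orders.** We choose a degree $q$ and a finitely supported signed measure $\omega$ on $[0,1]$, with $\|\omega\|\le2$, such that $\int Q\,d\omega=Q(0)$ whenever $\deg Q\le q$.

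- If $m\le400$, take $q=0$ and a unit mass at 1.
- If $m>400$, put $u_0=20/(m-1)$ and $q=\lfloor\sqrt{m-1}/10\rfloor$. Then
$$\mathrm{Ch}_q\Big(\frac{1+u_0}{1-u_0}\Big)=\cosh\big(2q\operatorname{artanh}\sqrt{u_0}\big)\le\cosh1<2.$$
Chebyshev's bound and duality give such an $\omega$ supported on $[u_0,1]$.

In both cases $q+1\ge\sqrt m/20$. Let $\Sigma=\int\Psi_u\,d\omega(u)-\Psi_0$, which has total mass zero and norm at most 3. In $\xi=\int D^{\otimes M}d\Sigma$, all powers of $u$ up to $q$ cancel. Hence

$$\|\xi\|\le2\sum_{j>q}\eta^j\le4\eta^{q+1}\le0.016\,e^{-3\Lambda\sqrt m}\le0.016\,e^{-3\min\{M,\log n\}}.\tag{7}$$

Call a function $f(D)\in[0,1]$ *separating* if it is 0 when $p^\star\le\theta$ and 1 when $p^\star\ge\theta'$. By (6), every separating $f$ has $\int f\,d\Sigma\ge0.18$. Indeed, the integral is at least $0.2-0.02$ in the first case and $1-2e^{-4}-0.02$ in the second.

**Cancelling the remainder.** If $\log n<M$, put $\Sigma'=\Sigma$. Otherwise apply Lemma B.2 to $\xi$ and put $\Sigma'=\Sigma-\sigma$. In that case $\int D^{\otimes M}d\Sigma'=0$, and (7) gives $\|\sigma\|\le0.016(2e^{-2})^M<0.01$.

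Either way, $\Sigma'$ has total mass zero, and $\int f\,d\Sigma'\ge0.17$ for every separating $f$. Its positive and negative parts therefore have a common mass $w\in[0.17,1.51]$. Define $\Sigma_1=\Sigma'_+/w$ and $\Sigma_0=\Sigma'_-/w$.

On $\{\theta<p^\star<\theta'\}$, choose $f$ to be the indicator of the support of $\Sigma_0$. This gives item 2, since $0.17/1.51>0.1$. For item 3, the laws are equal when $\log n\ge M$. Otherwise their total variation distance is $\|\xi\|/(2w)\le1/(10n)$. ∎

### B.3 From Priors to Judges: Proof of Theorem 5.1

**The instance.** Prompts are uniform on a large set. The responses are $y^0$, $y^1$ and a large pool. The reference policy puts mass $1/3$ on each of $y^0,y^1$ and spreads the rest uniformly over the pool. For $\alpha\in[0,1]$, the policy $\pi_\alpha$ plays $y^1$ with probability $\alpha$ and $y^0$ otherwise. These policies form $\Pi$, and each has coverage 3.

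Take parameters satisfying

$$0<\theta\le\frac1{16\Gamma},\qquad\kappa\in[0,1],\qquad0<\Delta\le\frac{\min\{\beta,1/2\}}{20}.\tag{8}$$

At each prompt, every pool response carries a hidden vector $X\in\{0,1\}^{m-1}$. The judge is $\mathcal P^k(y\succ y')=\frac12+R_k(y)-R_k(y')$, with these scores:

| Criterion | $R_k(y^0)$ | $R_k(y^1)$ | Pool response |
|---|---|---|---|
| $k<m$ | $0$ | $(1-\kappa)\Delta$ | $X_k/2$ |
| $k=m$ | $0$ | $-\kappa\Delta$ | $R_\circ$ |

The constant $R_\circ$ is defined by

$$e^{R_\circ/\beta}=1+e^{(1-\kappa)\Delta/\beta}-e^{-\kappa\Delta/\beta}+(\Gamma-1)\theta.$$

We will use the elementary bounds

$$\tfrac13\min\{1,\beta\}\le\beta(1-1/\Gamma)\le\min\{\beta,1/2\}.\tag{9}$$

Together with (8), they give $0\le R_\circ\le2\Delta+1/32$. The scores for each criterion thus lie in an interval of length $1/2$, so the judge is valid. Each criterion is transitive because it is ordered by a score.

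For this judge,

$$-\beta\log Z^k(\pi_\alpha)=\tfrac12+\alpha R_k(y^1)-\beta\log\mathbb E_{\pi_{\sf ref}}e^{R_k/\beta}.$$

Let $p^\star_x$ be the largest coordinate mean in the pool at prompt $x$. The choice of $R_\circ$ gives

$$V_x(\pi_\alpha)=\min\{v(p^\star_x)+\alpha\Delta,\ v(\theta)\}-\kappa\alpha\Delta,\tag{10}$$

where

$$v(p)=\frac12-\beta\log\frac{2+e^{(1-\kappa)\Delta/\beta}+(\Gamma-1)p}3.$$

**Two hypotheses.** Apply Proposition 5.2 with $a=1/(4\sqrt\Gamma)$. Let $\kappa$ be the midpoint of the two probabilities in item 2, and put

$$\Delta=\beta(\Gamma-1)(\theta'-\theta)/5.$$

Since $\theta'\le1/(4\Gamma)$, the bounds (9) imply (8). Item 1 and (9) give

$$\Delta=\Omega\bigg(\frac{\min\{1,\beta\}}{\log^2m}\min\Big\{1,\sqrt{\frac\Gamma{M\Lambda(n)}}\Big\}\bigg).$$

The numerator inside $v$ is less than 5 on $[\theta,\theta']$, so $v(\theta)-v(\theta')\ge\Delta$.

Under hypothesis $i\in\{0,1\}$, draw $D_x\sim\Sigma_i$ independently for each prompt. Then draw that prompt's hidden vectors independently from $D_x$. Let $\bar V_i(\alpha)$ be the mean of (10) with $p^\star(D)$ in place of $p_x^\star$, for $D\sim\Sigma_i$.

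The minimum in (10) has slope between 0 and $\Delta$. Its slope is $\Delta$ throughout $[0,1]$ if $p^\star\ge\theta'$, and 0 throughout if $p^\star\le\theta$. Therefore $\bar V_1$ has slope at least $\Delta/20$, while $\bar V_0$ has slope at most $-\Delta/20$.

**Testing.** Let the prompt set and the pool grow. The function in (10) is Lipschitz in $(\alpha,p_x^\star)$, so the law of large numbers gives

$$\mathbb E\sup_\alpha|V(\pi_\alpha)-\bar V_i(\alpha)|\to0.$$

Also, the $n$ drawn prompts are distinct with probability $1-o(1)$.

On that event, any learner can be simulated from $n$ independent tuples with law $\int D^{\otimes M}d\Sigma_i$. At each prompt, assign the $j$th vector of its tuple to the $j$th new pool response that the learner selects. By item 3, the laws of the output $\hat\alpha$ under the two hypotheses are within total variation $0.1+o(1)$.

The regret averaged over the hypotheses is thus at least

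$$\frac\Delta{40}\big(\mathbb E_0\hat\alpha+1-\mathbb E_1\hat\alpha\big)-o(1)\ge\frac\Delta{50}$$

once the sets are large enough, uniformly over learners. Some fixed judge has at least this expected regret.

**The term $n^{-1/2}$.** Keep the same prompts and policies. On every criterion, give $y^1$ the score $\varsigma_x/2$ and all other responses the score 0. The signs $\varsigma_x\in\{\pm1\}$ are independent, with mean $\pm1/(4\sqrt n)$ according to the hypothesis.

The limiting slopes are $\pm1/(8\sqrt n)$. By Pinsker's inequality, the two laws of $n$ signs are within total variation $1/2$. The same testing argument gives regret $\Omega(n^{-1/2})$. Taking the larger of the two lower bounds proves the theorem. ∎

### B.4 Proof of Corollary 5.3

For the upper bound, apply Proposition 4.1 with $h(t)=t^2/2$ and $b=B=M$, and double the estimate.

For the lower bound, apply Proposition 5.2 with $a=1/4$ and $n\ge e^M$. Suppose $T$ has bias at most $\epsilon$ for every distribution on $\{0,1\}^m$. Given samples on $\{0,1\}^{m-1}$, append an independent coin of bias $\theta$ or $\theta'$ and apply $T$. This lets us estimate

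$$\max\{p^\star,\theta\}-\max\{p^\star,\theta'\}+\theta'=\min\{\max\{p^\star,\theta\},\theta'\}$$

with bias at most $2\epsilon$.

By item 2, the means of this quantity under the two priors differ by at least $(\theta'-\theta)/10$. By item 3, the means of its estimate agree. Hence $\epsilon\ge(\theta'-\theta)/40$, and item 1 completes the proof. ∎

## C Detailed Proof for Section 6

**Part (a).** Fix a prompt. For a policy $\pi'$, define its value against the sampled comparators by

$$\tilde V(\pi')=\min_{k,\,q}\Big[\sum_jq_j\mathcal P^k_{\pi'}(y'_j)+\beta\,\mathrm{KL}(q\,\|\,\mathrm{unif})\Big]=-\beta\log\max_k\frac1M\sum_je^{-\mathcal P^k_{\pi'}(y'_j)/\beta},$$

where $q$ ranges over distributions on $[M]$.

Let $E=\max_{k,j}|\hat P_{kj}-\mathcal P^k_\pi(y'_j)|$. Hoeffding's inequality gives $\mathbb E[E]=O(\sqrt{\log(mM)/M})$. The pair $(\hat k,\hat q)$ minimizes the bracket with $\hat P$ in place of $\mathcal P_\pi$. It is therefore $2E$-optimal for $\pi$, and it is feasible for $\pi^\star$. Subtracting gives

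$$\tilde V(\pi^\star)-\tilde V(\pi)\le\langle\hat g,\pi^\star-\pi\rangle+2E.\tag{11}$$

It remains to compare $\tilde V$ with $V_x$. For $\pi'\in\{\pi,\pi^\star\}$, write

$$e^{-\mathcal P^k_{\pi'}(y')/\beta}=e^{-\lambda}+(1-e^{-\lambda})U_k(y'),\qquad U_k\in[0,1].$$

Let $p$ and $\hat p$ be the largest true and empirical means of the $U_k$. We claim that

$$|\tilde V(\pi')-V_x(\pi')|\le A\,|\sqrt{\hat p}-\sqrt p|.$$

If the largest empirical partition function is at least $1/(4C\Gamma)$, this is the Lipschitz bound for $\phi$. Otherwise, note that $t\mapsto(e^{-\lambda}+(1-e^{-\lambda})t^2)^{1/2}$ is 1-Lipschitz. Then (1) forces $|\sqrt{\hat p}-\sqrt p|\ge1/(2\sqrt{C\Gamma})$, and the claim holds because both values lie in $[0,1]$.

By (5), $\mathbb E|\tilde V(\pi')-V_x(\pi')|=\tilde O(\sqrt{\Gamma/M})$. Taking expectations in (11) over samples and prompts proves (a).

**Part (b).** Use the instance of Appendix B.3 with one prompt and $m=2$. Fix a rational $\theta\in(0,1/(16\Gamma)]$, and let exactly this fraction of the pool have $X_1=1$. Take $\kappa=1/4$ and $\Delta=c_\beta/\sqrt M$. By (10), $V(\pi_0)-V(\pi_1)=\Delta/4$.

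At every point of the segment,

$$\langle\hat g,\pi_1-\pi_0\rangle=R_{\hat k}(y^1)=\Delta\big(\mathbf 1[\hat k=1]-\tfrac14\big).$$

Whatever the policy samples are, $\hat k=1$ whenever

$$\sum_{j=1}^M\Big(e^{(R_1(y'_j)-\Delta)/\beta}-e^{R_2(y'_j)/\beta}\Big)>0.$$

The summands are independent, identically distributed and bounded. Their mean is $O_\beta(\Delta)$ in absolute value, because $\mathbb Ee^{R_1/\beta}=\mathbb Ee^{R_2/\beta}$. Their variance is bounded below independently of $M$, because the two pool types give values differing by $e^{-\Delta/\beta}(\Gamma-1)$.

By the Berry–Esseen theorem, the event has probability at least $1/3$ when $c_\beta$ is small and $M$ is large. Hence $\langle\bar g_\pi,\pi_1-\pi_0\rangle\ge\Delta/12>0$. ∎
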